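\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bR}{\mathbb{R}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{Convergence of Variable Splitting for PINNs:\\ A Short Proof along Parallel Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variable splitting equips a physics-informed neural network (PINN) with a second unknown that represents the gradient of the solution.
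For second-order linear equations and $1\le p\le\infty$, Park, Song, and Kang proved that if the $L^p$ splitting loss tends to zero and the second unknown converges in $L^p$, then the first converges in $W^{1,p}$ to a generalized solution.
We prove this theorem in about one page, including the Poincar\'e-type inequality on which it depends.
The idea is to compare a function, on each line of a fixed direction, with its largest boundary value on that line.
The proof needs no compact embedding, boundary charts, or divergence theorem.
It treats all $p$ together and gives explicit constants.
We also prove the companion theorem on the failure of ordinary PINNs with a polynomial example.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many partial differential equations (PDEs) have only generalized solutions, and these must usually be computed numerically.
Physics-informed neural networks (PINNs) attempt this by minimizing the residuals of the equation and of the boundary condition \citep{raissi}.
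\citet{park} showed that the residuals can tend to zero along a convergent sequence whose limit is not a solution.
As a remedy they proposed \textit{variable splitting}, in which an auxiliary variable $V$ stands for the gradient of the primary variable $u$.
Their main theorem states that vanishing loss and convergence of $V$ force $u$ to converge to a generalized solution.

The difficulty lies in recovering $u$ from its gradient and its boundary values.
The original proof does this through a Poincar\'e inequality, obtained by contradiction from the Rellich--Kondrachov theorem.
One could quote Friedrichs' inequality instead, but that only moves the difficulty elsewhere, because the theorem in turn implies that inequality (Section~\ref{sec:discussion}).
We therefore ask:
\begin{center}
\textit{How little analysis does a complete proof of the convergence theorem require?}
\end{center}

We show that calculus on one family of parallel lines is enough.
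On each line, $|u|$ is at most its largest boundary value plus the integral of the absolute value of one partial derivative.
The superlevel sets of this largest value are projections of subsets of the boundary, and projection does not increase area.
These two observations prove Lemma~\ref{lem:lines}.
The main theorem, Theorem~\ref{thm:main}, then follows by passing to the limit in one identity.

Section~\ref{sec:prelim} fixes the setting.
Section~\ref{sec:failure} treats the failure of ordinary PINNs and is not needed for the main theorem.
Section~\ref{sec:vs} treats variable splitting: the entire convergence proof is in Section~\ref{sec:convergence}, and it is compared with the alternatives in Section~\ref{sec:discussion}.
Section~\ref{sec:conclusion} concludes.

\subsection{Related Works}
\begin{itemize}
\item \textbf{Convergence of residual minimization.}
\citet{shin} give error estimates for neural residual minimization for well-posed linear problems.
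First-order system formulations are analyzed by \citet{bersetche} and \citet{opschoor}.
The theorem of \citet{park} assumes neither ellipticity nor uniqueness, and asks instead that $V$ converge.
We know of no other published proof of it.
Theorems~\ref{thm:failure}, \ref{thm:sobolev}, and~\ref{thm:main} below are their results, with some hypotheses removed.
The plan of first proving convergence and then identifying the limit is also theirs.

\item \textbf{Inequalities with a boundary term.}
The bound of $\|u\|_{L^2(\Omega)}$ by $\|Du\|_{L^2(\Omega)}$ and $\|u\|_{L^2(\partial\Omega)}$ is due to \citet{friedrichs}.
\citet{mazya} obtained a stronger inequality on arbitrary open sets from the isoperimetric inequality.
Later proofs use functions of bounded variation \citep{rondi}, or fine partitions of the boundary and cut-off functions \citep{vogt}.
Lemma~\ref{lem:lines} is a form of Friedrichs' inequality, and we do not claim the inequality as new.

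\item \textbf{Integration along lines.}
Integrating along parallel lines is the textbook proof of Poincar\'e's inequality for zero boundary values.
Comparing a boundary with its projections is also classical \citep{loomis}.
The works closest to our argument follow a ray to its first boundary point.
\citet{cianchi16,cianchi20} average over all directions and then estimate the resulting integral operators.
\citet{eymard25,eymard26} fix a direction and construct a directional trace and a directional boundary measure, for which they prove an $L^2$ Poincar\'e inequality.
Our shortcut is to take the maximum over \emph{all} boundary points of the line, so that no exit map or auxiliary measure has to be studied.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Throughout, $\Omega\subset\bR^d$ is bounded and open, $\ell$ is its diameter, and $1\le p\le\infty$, with $1/\infty=0$.
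As in \citet{park}, the gradient $D=(D_1,\dots,D_d)$ and the divergence $D\cdot$ are weak.

We write points as $x=(t,y)\in\bR\times\bR^{d-1}$ and put
\[
\Omega_y=\{t\in\bR:(t,y)\in\Omega\},\qquad P(t,y)=y.
\]
Each slice $\Omega_y$ is open and has length at most $\ell$.
The boundary $\partial\Omega$ carries the Hausdorff measure $\cH^{d-1}$, which on a Lipschitz boundary is the usual surface measure.
For $d=1$, this is counting measure and $\bR^0$ is a point of measure one.

\subsection{PDEs and Generalized Solutions}
We study the Dirichlet problem
\begin{equation}\label{eq:pde}
\cN[u]:=-D\cdot(ADu)+b\cdot Du+cu=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega,
\end{equation}
where $(A\xi)_j=\sum_i a_{ij}\xi_i$, under the following hypotheses.

\begin{assumption}\label{as:domain}
$\partial\Omega$ is Lipschitz.
\end{assumption}
\begin{assumption}\label{as:coeffs}
$a_{ij},b_i,c\in L^\infty(\Omega)$.
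\end{assumption}
\begin{assumption}\label{as:data}
$f\in L^p(\Omega)$ and $g\in L^p(\partial\Omega)$.
\end{assumption}

\citet{park} assume in addition that the $a_{ij}$ are weakly differentiable and that a generalized solution exists.
We need neither.
Assumption~\ref{as:domain} serves only to provide the trace operator that appears in the definition of a solution.
This is the bounded linear map $T:W^{1,p}(\Omega)\to L^p(\partial\Omega)$ with $Tu=u|_{\partial\Omega}$ whenever $u$ is continuous on $\bar\Omega$ \citep{gagliardo}.

\begin{definition}[Generalized solutions]
A function $u\in W^{1,p}(\Omega)$ is a generalized solution of \eqref{eq:pde} if $Tu=g$ and
\begin{equation}\label{eq:weak}
\int_\Omega\big\{ADu\cdot D\phi+(b\cdot Du+cu-f)\phi\big\}\diff x=0
\qquad\text{for all }\phi\in C_c^\infty(\Omega).
\end{equation}
\end{definition}

\subsection{Physics-Informed Neural Networks (PINNs)}
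For fixed weights $\lambda_\cN,\lambda_\cB>0$, the $L^p$ PINN loss is
\[
\cL_p(u)=\lambda_\cN\|\cN[u]-f\|_{L^p(\Omega)}+\lambda_\cB\|u-g\|_{L^p(\partial\Omega)}.
\]
The results below concern arbitrary sequences of functions, so the network architecture plays no role.

\section{Failure Mode of PINNs}\label{sec:failure}
\citet{park} construct a problem with $C^1$ coefficients and data on which PINNs fail.
Their mechanism is a boundary layer on the ball, hidden from the loss by a diffusion coefficient that vanishes quadratically at the boundary.
We keep this mechanism and replace their piecewise construction by polynomials.

\begin{theorem}\label{thm:failure}
Let $d\in\bN$ and $1\le p<\infty$, and let $\Omega$ be the unit ball.
Put $\sigma(x)=(1-|x|^2)^2$ and take $A=\sigma I$, $b=D\sigma$, $c=0$, $f=0$, and $g=0$. Then:
\begin{enumerate}
\item The classical solution $u^\ast=0$ is the only generalized solution of \eqref{eq:pde}.
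\item The polynomials $u_n=1-|x|^{2n}$ satisfy $\cL_p(u_n)\to0$ and converge in $L^p(\Omega)$ to the constant $1$, which is not a solution.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $u$ be a generalized solution.
Equation \eqref{eq:weak} reads $\int_\Omega Du\cdot D(\sigma\phi)\diff x=0$, and every test function has the form $\sigma\phi$.
Thus $\Delta u=0$ in distributions, so $u$ is harmonic by Weyl's lemma.
For $0<r<1$, the function $u^r(x)=u(rx)$ is harmonic near $\bar\Omega$.
Continuity of dilations in $L^p$ gives $u^r\to u$ in $W^{1,p}(\Omega)$ as $r\uparrow1$, hence $Tu^r\to Tu=0$.
For fixed $x\in\Omega$, Poisson's formula (linear interpolation if $d=1$) gives $|u(rx)|\le C_x\|Tu^r\|_{L^p(\partial\Omega)}$ with $C_x$ independent of $r$.
Therefore $u(x)=0$.

For the second claim, note that $\cN[u]=-\sigma\Delta u$.
With $s=|x|^2<1$, we have
\[
\cN[u_n]=2n(2n+d-2)(1-s)^2s^{n-1}\longrightarrow0\qquad\text{pointwise in }\Omega.
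\]
Since $(1-s)^{-2}\ge\sum_{k=1}^n ks^{k-1}\ge\frac12n^2s^{n-1}$, we also have $0\le\cN[u_n]\le4(d+1)$.
Dominated convergence gives $\cN[u_n]\to0$ and $u_n\to1$ in $L^p(\Omega)$.
Finally, $u_n=0$ on $\partial\Omega$, so $\cL_p(u_n)\to0$.
\end{proof}

\begin{remark}[Behavior of the gradient]\label{rem:gradient}
The gradients $Du_n$ tend to zero pointwise, whereas
\[
\int_\Omega|Du_n|^p\diff x=\cH^{d-1}(\partial\Omega)\,\frac{(2n)^p}{(2n-1)p+d}.
\]
This tends to infinity if $p>1$ and to a positive number if $p=1$.
In both cases $Du_n$ has no limit in $L^p$, which is the \textit{derivative pathology} of \citet{park}.
\end{remark}

\section{Variable Splitting}\label{sec:vs}

\subsection{Method}
Variable splitting replaces $Du$ in \eqref{eq:pde} by an independent field $V$ and penalizes the difference between the two.

\begin{definition}[Splitting loss; \citealp{park}]
Fix $\lambda_\cN,\lambda_D,\lambda_\cB>0$.
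For $u\in W^{1,p}(\Omega)\cap C(\bar\Omega)$ and $V\in W^{1,p}(\Omega,\bR^d)$, set
\begin{align*}
R(u,V)&=-D\cdot(AV)+b\cdot V+cu-f,\\
\cL_p^{VS}(u,V)&=\lambda_\cN\|R(u,V)\|_{L^p(\Omega)}+\lambda_D\|Du-V\|_{L^p(\Omega)}+\lambda_\cB\|u-g\|_{L^p(\partial\Omega)}.
\end{align*}
The loss is understood to be infinite if $R(u,V)\notin L^p(\Omega)$.
\end{definition}

\subsection{Convergence Analysis for Variable Splitting}\label{sec:convergence}
We use two textbook facts, valid for every bounded open $\Omega$ \citep[Chapters 2 and 4]{evansgariepy}.
We recall why they hold, to show that no difficulty is concealed in them.

\begin{enumerate}
\item[(F1)] \textit{For compact $K\subset\bR^d$, the Lebesgue measure of $P(K)$ is at most $\cH^{d-1}(K)$.}

Indeed, $P$ does not increase diameters, and $\cH^{d-1}$ is Lebesgue measure on $\bR^{d-1}$.

\item[(F2)] \textit{Let $w\in W^{1,1}(\Omega)\cap C(\bar\Omega)$. For almost every $y$, and all $t<t'$ such that the open interval between them lies in $\Omega_y$,}
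\[
w(t',y)-w(t,y)=\int_t^{t'}D_1w(\tau,y)\diff\tau.
\]
To see this, extend $w$ and $D_1w$ by zero and mollify.
The mollifications of $w$ converge pointwise in $\Omega$.
Those of $D_1w$ converge in $L^1(\bR^d)$, hence along a subsequence in $L^1$ on almost every line.
So the identity for smooth functions passes to the limit when $[t,t']\subset\Omega_y$, and continuity extends it to the endpoints.
\end{enumerate}

\begin{lemma}\label{lem:lines}
Let $\Omega$ be any bounded open set and $1\le p\le\infty$.
Every $w\in W^{1,p}(\Omega)\cap C(\bar\Omega)$ satisfies
\begin{equation}\label{eq:lines}
\|w\|_{L^p(\Omega)}\le\ell^{1/p}\|w\|_{L^p(\partial\Omega)}+\ell\,\|D_1w\|_{L^p(\Omega)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $M(y)=\max\{|w(t,y)|:(t,y)\in\partial\Omega\}$, with $\max\emptyset=0$.
For $s>0$, the set $\{M\ge s\}$ is the projection of the compact set $\partial\Omega\cap\{|w|\ge s\}$.
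So it is compact and, by (F1), has no larger measure.
Every $L^p$ norm, including $p=\infty$, depends monotonically on the measures of the superlevel sets. Hence
\[
\|M\|_{L^p(\bR^{d-1})}\le\|w\|_{L^p(\partial\Omega)}.
\]
Starting at $(t,y)\in\Omega$, increase $t$ until the boundary is first reached.
For almost every $y$, (F2) and H\"older's inequality give
\[
|w(t,y)|\le M(y)+\ell^{1-1/p}\|D_1w(\cdot,y)\|_{L^p(\Omega_y)}\qquad\text{for all }t\in\Omega_y.
\]
Take the $L^p$ norm in $t\in\Omega_y$, which multiplies the right side by at most $\ell^{1/p}$.
Taking the $L^p$ norm in $y$ then gives \eqref{eq:lines}.
\end{proof}

The lemma turns convergence of the auxiliary variable into convergence of the primary one.

\begin{theorem}\label{thm:sobolev}
Let $\Omega$ be any bounded open set, $1\le p\le\infty$, and $g\in L^p(\partial\Omega)$.
Suppose that $u_n\in W^{1,p}(\Omega)\cap C(\bar\Omega)$, that $V_n\to V$ in $L^p(\Omega,\bR^d)$, and that
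\[
\|Du_n-V_n\|_{L^p(\Omega)}+\|u_n-g\|_{L^p(\partial\Omega)}\to0.
\]
Then $u_n$ converges in $W^{1,p}(\Omega)$ to a function $u$ with $Du=V$.
\end{theorem}

\begin{proof}
We have $Du_n\to V$ in $L^p(\Omega)$ and $u_n\to g$ in $L^p(\partial\Omega)$.
By \eqref{eq:lines} with $w=u_n-u_m$, the sequence $u_n$ is Cauchy in $L^p(\Omega)$.
It is therefore Cauchy in the Banach space $W^{1,p}(\Omega)$, and its limit has gradient $V$.
\end{proof}

It remains to identify the limit. This is the main theorem.

\begin{theorem}\label{thm:main}
Let $1\le p\le\infty$ and let Assumptions~\ref{as:domain}--\ref{as:data} hold.
Suppose that $u_n\in W^{1,p}(\Omega)\cap C(\bar\Omega)$ and $V_n\in W^{1,p}(\Omega,\bR^d)$ satisfy $\cL_p^{VS}(u_n,V_n)\to0$, and that $V_n$ has a limit in $L^p(\Omega,\bR^d)$.
Then $u_n$ has a limit in $W^{1,p}(\Omega)$, and this limit is a generalized solution of \eqref{eq:pde}.
\end{theorem}

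\begin{proof}
Theorem~\ref{thm:sobolev} gives $u_n\to u$ in $W^{1,p}(\Omega)$ and $V_n\to Du$ in $L^p(\Omega)$.
In particular, $Tu=\lim_n Tu_n=g$.
For $\phi\in C_c^\infty(\Omega)$ and large $n$, the definition of the weak divergence gives
\[
\int_\Omega\big\{AV_n\cdot D\phi+(b\cdot V_n+cu_n-f)\phi\big\}\diff x=\int_\Omega R(u_n,V_n)\,\phi\diff x.
\]
Here $V_n\to Du$, $u_n\to u$, and $R(u_n,V_n)\to0$ in $L^p(\Omega)$, hence in $L^1(\Omega)$, while $A$, $b$, $c$, $\phi$, and $D\phi$ are bounded.
Letting $n\to\infty$ yields \eqref{eq:weak}.
\end{proof}

\subsection{Discussion and Implications}\label{sec:discussion}
\begin{itemize}
\item \textbf{Every proof contains Friedrichs' inequality.}
The main theorem for Laplace's equation alone implies that, for some $C$,
\begin{equation}\label{eq:friedrichs}
\|w\|_{L^p(\Omega)}\le C\big(\|Dw\|_{L^p(\Omega)}+\|w\|_{L^p(\partial\Omega)}\big)
\quad\text{for all }w\in W^{1,p}(\Omega)\cap C(\bar\Omega).
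\end{equation}
Otherwise there are $w_k$ with $\|w_k\|_{L^p(\Omega)}=1$ for which the bracket tends to zero.
With $f=0$, $g=0$, and $V_n=0$, the sequence $w_1,0,w_2,0,\dots$ then has loss tending to zero but no limit.
A fair comparison of proofs must therefore count the cost of \eqref{eq:friedrichs}.

\item \textbf{Comparison with compactness proofs.}
\citet{park} subtract boundary averages, normalize a hypothetical counterexample, and extract a subsequence by the Rellich--Kondrachov theorem.
They use connectedness to identify its limit, and reach a contradiction separately for $p<\infty$ and $p=\infty$.
They must then estimate the boundary averages.
Lemma~\ref{lem:lines} replaces all of these steps.
Quoting the Poincar\'e--Wirtinger inequality would shorten their text, but on a Lipschitz domain that inequality itself rests on compactness or on a covering argument.

\item \textbf{Comparison with direct proofs.}
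The shortest other route to \eqref{eq:friedrichs} that we know is the folklore one of integrating $D\cdot(x|w|^p)$ over $\Omega$.
It needs the Gauss--Green formula for Sobolev functions on a Lipschitz domain, which rests on boundary charts, an almost everywhere defined normal, and approximation up to the boundary.
It also needs the chain rule, an absorption step, and a separate argument for $p=\infty$.
Lemma~\ref{lem:lines} needs none of these.
The elementary proof of \citet{vogt} also avoids boundary regularity.
It uses an approximation theorem for Hausdorff measure and a cut-off construction to reduce to zero boundary values, and then passes from $p=1$ to $p=2$ by absorption.
The inequality that motivates their paper, numbered (0.4) there, follows by squaring \eqref{eq:lines} with $p=2$.

\item \textbf{Explicit error bound.}
Let $\delta_n=\|Du_n-V_n\|_{L^p(\Omega)}+\|V_n-V\|_{L^p(\Omega)}$.
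Letting $m\to\infty$ in the proof of Theorem~\ref{thm:sobolev} gives
\[
\|Du_n-Du\|_{L^p(\Omega)}\le\delta_n,\qquad
\|u_n-u\|_{L^p(\Omega)}\le\ell^{1/p}\|u_n-g\|_{L^p(\partial\Omega)}+\ell\,\delta_n.
\]
The constants depend on the domain only through its diameter, and not on the dimension.

\item \textbf{Role of the auxiliary variable.}
The hypothesis that $V_n$ converges cannot be dropped.
In Theorem~\ref{thm:failure}, the choice $V_n=Du_n$ gives $\cL_p^{VS}(u_n,V_n)=\cL_p(u_n)\to0$, although $u_n$ tends to a function that is not a solution.
By Remark~\ref{rem:gradient}, this sequence $V_n$ is even bounded when $p=1$.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}
We proved the convergence theorem of \citet{park} for all $1\le p\le\infty$ and all bounded Lipschitz domains.
Its one substantial step reduces to the fundamental theorem of calculus on parallel lines and the fact that projection does not increase area.
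Regularity of the boundary enters only through the condition $Tu=g$, and the existence of a solution becomes a conclusion instead of a hypothesis.

Like the original theorem, ours concerns the continuous loss and assumes that the auxiliary variable converges.
It does not address whether training on finitely many collocation points produces such a sequence.

\begin{thebibliography}{99}

\bibitem[Bersetche and Borthagaray(2022)]{bersetche}
F.~M. Bersetche and J.~P. Borthagaray.
A deep first-order system least squares method for solving elliptic PDEs.
arXiv:2204.07227, 2022.

\bibitem[Cianchi and Maz'ya(2016)]{cianchi16}
A.~Cianchi and V.~Maz'ya.
Sobolev inequalities in arbitrary domains.
\emph{Adv. Math.}, 293:644--696, 2016.

\bibitem[Cianchi and Maz'ya(2020)]{cianchi20}
A.~Cianchi and V.~Maz'ya.
Friedrichs type inequalities in arbitrary domains.
arXiv:2011.14699, 2020.

\bibitem[Evans and Gariepy(1992)]{evansgariepy}
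L.~C. Evans and R.~F. Gariepy.
\emph{Measure Theory and Fine Properties of Functions}.
CRC Press, 1992.

\bibitem[Eymard et~al.(2025)]{eymard25}
R.~Eymard, T.~Gallou\"et, D.~Maltese, and Y.~Vincent.
Trace operator on $H^1(\Omega)$ for general open bounded domains.
arXiv:2502.02107, 2025.

\bibitem[Eymard et~al.(2026)]{eymard26}
R.~Eymard, T.~Gallou\"et, D.~Maltese, and L.~Oger.
The omnidirectional trace in $H^1(\Omega)$.
arXiv:2605.18056, 2026.

\bibitem[Friedrichs(1928)]{friedrichs}
K.~Friedrichs.
Die Randwert- und Eigenwertprobleme aus der Theorie der elastischen Platten.
\emph{Math. Ann.}, 98:205--247, 1928.

\bibitem[Gagliardo(1957)]{gagliardo}
E.~Gagliardo.
Caratterizzazioni delle tracce sulla frontiera relative ad alcune classi di funzioni in $n$ variabili.
\emph{Rend. Sem. Mat. Univ. Padova}, 27:284--305, 1957.

\bibitem[Loomis and Whitney(1949)]{loomis}
L.~H. Loomis and H.~Whitney.
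An inequality related to the isoperimetric inequality.
\emph{Bull. Amer. Math. Soc.}, 55:961--962, 1949.

\bibitem[Maz'ya(1960)]{mazya}
V.~G. Maz'ya.
Classes of domains and imbedding theorems for function spaces.
\emph{Soviet Math. Dokl.}, 1:882--885, 1960.

\bibitem[Opschoor et~al.(2024)]{opschoor}
J.~A.~A. Opschoor, P.~C. Petersen, and C.~Schwab.
First order system least squares neural networks.
arXiv:2409.20264, 2024.

\bibitem[Park et~al.(2024)]{park}
Y.~Park, C.~Song, and M.~Kang.
Beyond derivative pathology of PINNs: Variable splitting strategy with convergence analysis.
arXiv:2409.20383, 2024.

\bibitem[Raissi et~al.(2019)]{raissi}
M.~Raissi, P.~Perdikaris, and G.~E. Karniadakis.
Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations.
\emph{J. Comput. Phys.}, 378:686--707, 2019.

\bibitem[Rondi(2017)]{rondi}
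L.~Rondi.
A Friedrichs--Maz'ya inequality for functions of bounded variation.
\emph{Math. Nachr.}, 290:1830--1839, 2017.

\bibitem[Shin et~al.(2020)]{shin}
Y.~Shin, Z.~Zhang, and G.~E. Karniadakis.
Error estimates of residual minimization using neural networks for linear PDEs.
arXiv:2010.08019, 2020.

\bibitem[Vogt and Voigt(2019)]{vogt}
H.~Vogt and J.~Voigt.
On Hausdorff measure and an inequality due to Maz'ya.
arXiv:1910.07837, 2019.

\end{thebibliography}
\end{document}
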